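# On the Number of Rounds Needed to Find an Unknown Cut Via Vertex Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** Afshani et al. showed that an unknown cut with at most $k$ edges in a connected $n$-vertex graph can be found with $O(k\log(2+n/k))$ label queries, given a labeled vertex in every component of each side. Their algorithm is sequential. We study how far it can be improved when $p$ queries may be submitted per round. Let $N=k+\log n$. For $k\ge3$ and $n\ge CN^8p$, where $C$ is a constant, we construct graphs of maximum degree four on which even randomized algorithms need $(1-o(1))N/\log p-1$ rounds as $p\to\infty$. Deterministic polynomial-time algorithms match this bound, including the leading constant and up to two additional rounds, when $p$ grows faster than every power of $\log n$. In this range, finding a cut takes essentially as many rounds as searching a sorted list of length $2^kn$. We also show that, given $k$, the optimal $O(k\log(2+n/k))$ queries fit into $O(k+\log n)$ rounds.

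## 1 Introduction

Suppose the vertices of a known graph carry hidden labels $+$ and $-$, and an oracle reveals the label of any vertex we name. Afshani et al. [1] asked how many queries are needed to recover all labels when at most $k$ edges join opposite labels. Given a *hint-set*, which meets every monochromatic component, they find the cut-edges one at a time by binary search. This takes $O(k\log(2+n/k))$ queries beyond the hints, and they prove a lower bound of $k\log(n/k)-O(k)$. The $S^2$ algorithm of Dasarathy, Nowak and Zhu [7] does better on clustered cuts. Both algorithms search by waiting for each answer before choosing the next query.

In active learning, labels often come from experiments that can run side by side, and the number of *rounds* is then the main cost. With $p$ queries per round, each binary search in [1] can be replaced by a $(p+1)$-ary search. This gives
$$O\left(k+\frac{k\log(2+n/k)}{\log(p+1)}\right)$$
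rounds. In the other direction, a path requires $\Omega(\log n/\log(p+1))$ rounds [13], and the lower bound of [1] can be divided by $p$. We know of no better published bounds. The hard instance of [1] consists of $k$ parallel paths that can be searched simultaneously, so it does not show whether the cut-edges must be found one after another.

We prove that the answer is about
$$\frac{k+\log n}{\log p}.$$
Each cut-edge forces one bit of sequential work, and all the binary searches together add only $\log n$ bits. The lower bound (Theorem 1) requires $k\ge 3$ and $n\ge C(k+\log n)^8p$. It is attained up to a factor $1+o(1)$ and two additional rounds when also $\log p/\log\log n\to\infty$ (Corollary 1). For example, take $k=\log^2n$ and $p=2^{\sqrt{\log n}}$. The earlier bounds are $\Omega(\log^{0.5}n)$ and $O(\log^{2.5}n)$, and the answer is $(1+o(1))\log^{1.5}n$.

The lower bound hides a random walk, an idea that Aldous [2] used for local search. Brânzei and Li [4] and Brânzei, Panageas and Paparas [5] prove round lower bounds for local search with hidden paths. In our setting each step of the walk must cost only one cut-edge, and the complement of the walk must stay connected. The algorithms build on a fact from the theory of important separators [11, 6]: pushing a farthest minimum cut past a vertex increases its size. Our main addition is a sequence of nested cuts whose growth obeys a Kraft-type inequality (Lemma 6). Rounds have also been studied for the cut-value oracle [10], a different model in which the graph itself is hidden.

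Section 2 defines the problem and Section 3 proves the lower bound. Section 4 gives an algorithm for batches much larger than $k$, and Section 5 handles smaller batches. Section 6 compares the bounds.

## 2 Preliminaries

Throughout, $G=(V,E)$ is a connected simple graph on $n$ vertices, logarithms are binary, and $N=k+\log n$. A *labeling* assigns $+$ or $-$ to each vertex. Its *cut-edges* are the edges whose ends have different labels, and its *components* are the components left when the cut-edges are deleted. A *hint-set* contains a vertex of each component. The labeling is *$\alpha$-balanced* if each component has at least $\alpha n$ vertices.

**Definition 1.** *An algorithm receives $G$, an integer $k$, and a set $S$ together with its labels. It is promised that the labeling has at most $k$ cut-edges and that $S$ is a hint-set. In each round it queries at most $p$ vertices and then receives their labels. Let $\rho(n,k,p)$ be the least number of rounds in which a randomized algorithm can output the labeling, with probability at least $2/3$, on every such instance.*

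This is Problem B of [1] with the labels of the hints supplied. If they are not supplied, $\lceil |S|/p\rceil$ preliminary rounds obtain them.

For $X\subseteq V$, let $\delta(X)$ be the set of edges with exactly one end in $X$, and let $d(X)=|\delta(X)|$. The end outside $X$ is the *outer end* of the edge. We use the submodularity of $d$ in the form
$$d(Z)-d(Z\cap X)\ \ge\ d(Z\cup X)-d(X). \tag{1}$$

## 3 The Lower Bound

**Theorem 1.** *There is a constant $C$ such that, for all $k\ge3$, $p\ge1$ and $n\ge CN^8p$,*
$$\rho(n,k,p)\ \ge\ \frac{N-8\log N}{\log\big(Cp\log^2(2p)\big)}-1 .$$
*The bound holds on a graph of maximum degree four with two hints, even if the labeling is promised to be $\frac13$-balanced.*

Some restriction on $n$ is unavoidable, since $\lceil n/p\rceil$ rounds always suffice. The last sentence of the theorem shows that it also applies to the balanced problem, Problem A, of [1].

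### 3.1 The Construction

We use the case $q=2$ of Morgenstern's construction [12]. For every sufficiently large even $e$ there is a connected cubic graph with $M=2^{3e}-2^e$ vertices and girth $g\ge\frac23\log M$, all of whose adjacency eigenvalues other than $3$ lie in $[-2\sqrt2,2\sqrt2]$. By the standard spectral bound [9], a set $Y$ of at most $M/2$ vertices in this graph has at least $(3-2\sqrt2)|Y|/2\ge |Y|/12$ outgoing edges.

Fix a large constant $c_0$. Consecutive values of $M$ differ by a factor of at most $68$, so we can choose such a graph $H$ with
$$c_0N^8p\le M\le 68c_0N^8p .$$
Let $h$ be the largest integer with $2^h\le 2n/(9M)$. If $C$ is large enough, then $h\ge1$. Put $K=k-3$ and $T=K+h$. Then
$$N-8\log N-\log p-O(1)\ \le\ T+1\ \le\ N. \tag{2}$$

The labeling is determined by uniformly random bits $x_1,\dots,x_T$. Fix an edge $v_0v_1$ of $H$. For $1\le s\le K$, the bit $x_s$ selects $v_{s+1}$ from the two neighbors of $v_s$ other than $v_{s-1}$. By averaging, some vertex $w$ of $H$ appears among $v_0,\dots,v_K$ with probability at most $N/M$. Fix such a $w$.

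To obtain $G$, replace every edge of $H$ by a path with $2^h$ edges. This uses at most $n/3$ vertices. Divide the remaining vertices as evenly as possible into two pendant paths, one attached to $v_0$ and one to $w$. The hints are $v_0$, labeled $-$, and $w$, labeled $+$.

Define directed paths $I_0,\dots,I_T$ in $G$ as follows.

- For $s\le K$, the path $I_s$ is the subdivided edge from $v_s$ to $v_{s+1}$.
- For $s>K$, the path $I_s$ is the first or second half of $I_{s-1}$, according to $x_s$.

Thus $I_T$ is a single edge. Let $W_s$ consist of the pendant path at $v_0$ and all vertices met while following the walk from $v_0$ to the beginning of $I_s$, inclusive. Both $I_s$ and $W_s$ are determined by $x_1,\dots,x_s$. Label $W=W_T$ with $-$ and all other vertices with $+$. Note that
$$W_s\subseteq W\subseteq W_s\cup I_s\cup I_{s+1}\cup\dots\cup I_T. \tag{3}$$

The first lemma is a standard estimate for non-backtracking walks (see [3]).

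**Lemma 1.** *Fix $x_1,\dots,x_s$, and let $f:V(H)\to[0,1]$ have sum $F$. If $i\ge0$ and $s+i\le K$, then*
$$\mathbf E\,f(v_{s+1+i})\le \frac{3F}{2M}+2(i+1)\sqrt{F2^{-i}} .$$

*Proof.* We have $\|f\|_2\le\sqrt F$, which settles $i=0$. For $i\ge1$, let $\Phi_i$ be the matrix counting non-backtracking walks of length $i$. The expectation is at most $2^{-i}(\Phi_if)(v_{s+1})$.

Here $\Phi_1$ is the adjacency matrix, $\Phi_2=\Phi_1^2-3\,\mathrm{Id}$, and $\Phi_{i+1}=\Phi_1\Phi_i-2\Phi_{i-1}$ for $i\ge2$. So $\Phi_i$ multiplies constant vectors by $3\cdot2^{i-1}$. It multiplies an adjacency eigenvector of eigenvalue $2\sqrt2\cos\theta$ by
$$2^{i/2}\,\frac{\sin((i+1)\theta)-\frac12\sin((i-1)\theta)}{\sin\theta},$$
understood as a limit when $\sin\theta=0$. This has absolute value at most $2(i+1)2^{i/2}$. The lemma follows by writing $f$ as the constant $F/M$ plus an orthogonal vector of norm at most $\sqrt F$. □

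Call $x$ *good* if $w\notin\{v_0,\dots,v_K\}$ and, for all $s,t\le K$ with $t-s>3$, the distance between $v_s$ and $v_t$ in $H$ exceeds $3$.

**Lemma 2.** *The string $x$ is good with probability at least $0.99$. For good $x$, the labeling has $k$ cut-edges, is $\frac13$-balanced, and has $\{v_0,w\}$ as a hint-set.*

*Proof.* Suppose $t-s>3$ and $v_s,v_t$ are within distance $3$. Then two different non-backtracking walks join them, so $t-s+3\ge g$. Apply Lemma 1 to the indicator of the ball of radius $3$ around $v_s$, which has at most $22$ vertices, with $i=t-s-1\ge g-4$. Summing over $s$ and $t$, the probability that such a pair exists is
$$O(N^2/M+N^22^{-g/2})=O(N^2M^{-1/3}).$$
Together with the probability of visiting $w$, this is below $0.01$ for large $c_0$.

Now let $x$ be good. Since $g>6$, the vertices $v_0,\dots,v_K$ form a path. Moreover, no path or cycle of length at most $3$ starts and ends on this path while avoiding its edges, as that would give a cycle of length at most $6$. Hence the path is induced, the graph $H'=H-\{v_0,\dots,v_K\}$ has minimum degree at least $2$, and no two vertices of degree $2$ in $H'$ are adjacent.

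Consequently each vertex of $H'$ starts at least $2^r$ non-backtracking walks of length $2r$ in $H'$. Their ends are distinct when $4r<g$. Every component of $H'$ therefore has at least $2^{g/4-1}\ge M^{1/6}/2>12N$ vertices. At most $K+3\le N$ edges of $H$ leave such a component, so by expansion it has more than $M/2$ vertices. Thus $H'$ is connected.

Every positive vertex of $G$ is joined to a vertex of $H'$ along its own subdivided edge or pendant path. So both label classes are connected, and each contains a hint together with its pendant path. There are two cut-edges at $v_0$, one at each of $v_1,\dots,v_K$, and the edge $I_T$, for a total of $k$. □

### 3.2 The Analysis

The next lemma says that a batch is unlikely to reach much more than $\log p$ bits ahead. It applies uniformly to the walk, to the final binary search, and to the transition between them.

**Lemma 3.** *Fix $x_1,\dots,x_s$ and a set $P$ of at most $p$ vertices of $G$. If $i\ge 0$ and $s+i\le T$, then*
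$$\Pr[I_{s+i}\text{ meets }P]\ \le\ 14(i+1)\sqrt{p/\min\{2^i,M\}} .$$

*Proof.* If $s\ge K$, then $I_{s+i}$ is uniform among $2^i$ subpaths of $I_s$, of which at most $2p$ meet $P$. The probability is at most $\min\{1,2p2^{-i}\}\le\sqrt{2p2^{-i}}$.

Let $s<K$ and $j=\max\{0,s+i-K\}$. Divide each subdivided edge into $2^j$ equal pieces. At most $3p$ pieces meet $P$. For $v\in V(H)$, let $f(v)$ be the minimum of $1$ and $2^{-j}$ times the number of such pieces on the three edges at $v$. The sum of $f$ is at most $6p2^{-j}$.

Given the walk, $I_{s+i}$ is a uniformly random piece of an edge at $v_{s+1+i-j}$. By Lemma 1, it meets $P$ with probability at most
$$\mathbf E\,f(v_{s+1+i-j})\le 9p/M+5(i+1)\sqrt{p2^{-i}}.$$
Since $p/M\le\sqrt{p/M}$, the claim follows. □

*Proof of Theorem 1.* Consider an algorithm with $R$ rounds. We may assume $R\le N$. Stop it after $R$ rounds also on labelings that violate the promise. By Lemma 2 we can fix its coins so that, with probability at least $0.66$, the string $x$ is good and the output is correct.

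Let $\tau_t$ be the least $s\in\{0,\dots,T+1\}$ such that no query of the first $t$ rounds lies in $I_s\cup\dots\cup I_T$. Then $0=\tau_0\le\tau_1\le\dots\le\tau_R$.

Flipping the last bit of a good string changes exactly one label, that of the midpoint of $I_{T-1}$. This vertex lies in $I_T$. If $\tau_R\le T$, it is never queried, and the algorithm gives the same output on both strings. So at most half of all strings are good, are answered correctly, and have $\tau_R\le T$. Hence
$$\Pr[\tau_R=T+1]\ge0.16. \tag{4}$$

For $s\le T$, let $P_t^s$ be the batch that the algorithm would submit in round $t$ if the negative set were $W_s$. It is determined by $x_1,\dots,x_s$. Let $\mathcal E(t,s,i)$ be the event that $I_{s+i}$ meets $P_t^s$.

If $\tau_{t-1}=s\le T$, then by (3) the answers in the first $t-1$ rounds agree with $W_s$, so the actual batch in round $t$ is $P_t^s$. Therefore
$$\tau_{t-1}=s\ \text{ and }\ \tau_t=s+i+1\quad\text{imply}\quad\mathcal E(t,s,i). \tag{5}$$

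There are at most $N^3$ triples $(t,s,i)$. By Lemma 3, the probability that some $\mathcal E(t,s,i)$ with $2^i>M$ occurs is at most $14N^4\sqrt{p/M}\le0.01$.

For the remaining events, put $\psi(i)=\min\{1,14(i+1)\sqrt{p2^{-i}}\}$ for $i\ge0$, and $\psi(-1)=1$. Fix integers $0=s_0\le\dots\le s_R=T+1$ such that each $i_t=s_t-s_{t-1}-1$ satisfies $2^{i_t}\le M$. When $i_t\ge0$, the event $\mathcal E(t,s_{t-1},i_t)$ is determined by the first $s_t-1$ bits. Its probability, given the first $s_{t-1}$ bits, is at most $\psi(i_t)$. By (5),
$$\Pr[\tau_t=s_t\text{ for all }t]\le\prod_{t=1}^R\psi(i_t).$$
Sum over all such sequences, and use (4) and $\sum_t(i_t+1)=T+1$. This gives
$$0.15\ \le\ 2^{-(T+1)/4}\,\Gamma^R,\qquad\text{where}\quad\Gamma=\sum_{i\ge-1}2^{(i+1)/4}\psi(i).$$

To bound $\Gamma$, let $a=\log(p\log^2(2p))$. The terms with $i\le a$ contribute $O(2^{a/4})$. For $i=a+y$ with $y>0$ we have $\psi(i)=O((y+1)2^{-y/2})$, so these terms also contribute $O(2^{a/4})$. Thus $R\,(a+O(1))\ge T-10$. By (2),
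$$(R+1)(a+O(1))\ge N-8\log N,$$
which is the theorem. □

## 4 A Matching Algorithm

If all hints have the same label, then so do all vertices. We therefore assume that both labels occur among the hints. At any moment, let $L^+$ and $L^-$ be the sets of vertices known to be positive and negative, and let
$$\lambda=\min\{d(Y):L^-\subseteq Y\subseteq V\setminus L^+\}.$$
This number never decreases, satisfies $1\le\lambda\le k$, and is unchanged when the two signs are exchanged. Labels become known by queries or by the following deduction.

**Lemma 4.** *If $X$ contains the negative hints and all outer ends of $\delta(X)$ are positive, then every vertex outside $X$ is positive. The same holds with the signs exchanged.*

*Proof.* Each negative vertex is reached from a negative hint by a path of negative vertices. Such a path cannot leave $X$. □

In place of the domination sets of [1], we use the linearization of Herbster, Lever and Pontil [8]. Order $V$ by a depth-first traversal of a fixed spanning tree. An *interval* is a set of consecutive vertices in this order.

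**Lemma 5.** *Every $X\subseteq V$ is a union of at most $d(X)+1$ intervals.*

*Proof.* The traversal uses each tree edge twice, so membership in $X$ changes at most $2d(X)$ times along the order. □

To *$q$-sample* a set $U$ is to list it in order and query every $(\lfloor|U|/q\rfloor+1)$-th element. This takes at most $q$ queries. Afterwards, every interval of unqueried vertices contained in $U$ has at most $|U|/q$ elements.

### 4.1 Nested Cuts

Fix $B\subseteq V$. A set $X\subseteq V\setminus B$ is *$B$-closed* if $d(Z)>d(X)$ whenever $X\subsetneq Z\subseteq V\setminus B$.

For any $X\subseteq V\setminus B$, the minimizers of $d(Z)$ over $X\subseteq Z\subseteq V\setminus B$ are closed under union, by (1). Let $\mathrm{cl}_B(X)$ be the largest one. It is $B$-closed and can be found by a maximum flow computation.

If $X$ is $B$-closed and $v\notin X$, the *price* of $v$ is
$$\pi_X(v)=d(\mathrm{cl}_B(X\cup\{v\}))-d(X)\ge1,$$
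with $\pi_X(v)=\infty$ for $v\in B$. For $B$-closed $X$ and any $Z\subseteq V\setminus B$, inequality (1) gives
$$d(Z)\ge d(Z\cap X),\qquad d(Z)\ge d(Z\cap X)+\pi_X(v)\ \text{ for all } v\in Z\setminus X. \tag{6}$$

The next lemma constructs a sequence of barriers. Their size bound doubles at each step, and a set that passes $j$ of them pays $j$ extra boundary edges.

**Lemma 6.** *Let $X_0$ be $B$-closed and $A_0\subseteq\delta(X_0)$. There are $B$-closed sets $X_0\subseteq X_1\subseteq\cdots$ and edge sets $A_i\subseteq\delta(X_i)$ with the following properties. The first $j$ of them can be computed in time polynomial in $n$ and $j$.*

*(a) $|A_i|\le2^i|A_0|$.*

*(b) $|\delta(X_i)\setminus A_i|\le|\delta(X_0)\setminus A_0|$, and $A_i$ contains no edge of $\delta(X_0)\setminus A_0$.*

*(c) If $Y\subseteq V\setminus B$ contains the outer end of some edge of $A_i$ for every $i<j$, then $d(Y)\ge d(Y\cap X_0)+j$.*

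*Proof.* The idea is to absorb a vertex of price $z$ after a delay of $z$ steps. At step $i\ge1$, call an edge $e\in A_{i-1}$ with outer end $v$ *due* if there is an $s<i$ with $e\in A_s$ and $\pi_{X_s}(v)\le i-s$. Add the outer ends of all due edges to $X_{i-1}$ and apply $\mathrm{cl}_B$ to obtain $X_i$.

Call the edges of $\delta(X_{i-1})\setminus\delta(X_i)$ *lost* and those of $\delta(X_i)\setminus\delta(X_{i-1})$ *new*. Every due edge is lost. A lost edge has both ends in $X_i$ and never returns. Let $r$ be the number of lost edges outside $A_{i-1}$. Set aside $r$ new edges, or all of them if there are fewer. Let $A_i$ consist of the other new edges and the edges of $A_{i-1}$ that were not lost. This gives (b).

For (a), consider a due edge $e$, with $s$ and $v$ as above. Put $z_e=\pi_{X_s}(v)$ and $Z_e=\mathrm{cl}_B(X_s\cup\{v\})$. Since $X_s$ is $B$-closed, every $X$ with $X_s\subseteq X\subseteq V\setminus B$ satisfies
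$$d(X\cup Z_e)\le d(X)+d(Z_e)-d(X\cap Z_e)\le d(X)+z_e .$$
Adding the sets $Z_e$ to $X_{i-1}$ one at a time shows that $d(X_i)\le d(X_{i-1})+\sum_{e\text{ due}}z_e$. Hence the number of new edges in $A_i$ is at most $\sum_{e\text{ due}}z_e$ plus the number of lost edges in $A_{i-1}$.

Give weight $2^{-t}$ to an edge that first appears in $A_t$. The new edges of $A_i$ have weight $2^{-i}$ each. Every lost edge of $A_{i-1}$ has weight at least $2^{-i}$, and a due edge has weight at least
$$2^{z_e-i}\ge(z_e+1)2^{-i}.$$
So the total weight of $A_i$ is at most that of $A_{i-1}$. It follows that $2^{-i}|A_i|\le|A_0|$.

For (c), let $s<j$, and let $v\in Y$ be the outer end of an edge of $A_s$. Its price $z=\pi_{X_s}(v)$ is finite. The edge is either lost before step $s+z$ or due at that step, so $v\in X_{s+z}$. By (6),
$$d(Y\cap X_{s+z})\ge d(Y\cap X_s)+z .$$
Start with $s=0$ and repeat until an index $i\ge j$ is reached. Then $d(Y)\ge d(Y\cap X_i)\ge d(Y\cap X_0)+i$. □

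The inequality $z+1\le2^z$ is tight at $z=1$, where one boundary edge is exchanged for two. This is why the lower bound uses a cubic graph.

### 4.2 Algorithm for Large Batches

The algorithm has an integer parameter $j\ge1$. It repeats the following round until all labels are known.

**Algorithm Round**($j$)

1. Apply Lemma 6 with $B=L^+$, $X_0=\mathrm{cl}_B(L^-)$ and $A_0=\delta(X_0)$ to obtain $X_0,\dots,X_{j-1}$.
2. Obtain $X'_0,\dots,X'_{j-1}$ in the same way with the signs exchanged.
3. In one batch, for every $i<j$, query the outer ends of $\delta(X_i)$ and $\delta(X'_i)$, and $(3\lambda2^j)$-sample the set $U_i=X_i\cap X'_i$.
4. Apply Lemma 4 to each $X_i$ and $X'_i$ that satisfies its hypothesis.

**Theorem 2.** *For every $j\ge1$, this algorithm finds the labeling within $\lceil N/j\rceil$ rounds of at most $5jk2^j$ queries each. It is deterministic, runs in time polynomial in $n$ and $j$, and does not need to know $k$.*

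*Proof.* By Lemma 6(a,b), we have $A_i=\delta(X_i)$ and $d(X_i)\le2^i\lambda$, and likewise for $X'_i$. So a round makes at most $2\lambda2^j+3j\lambda2^j\le5jk2^j$ queries.

Let $m$ be the length of the longest interval of unknown vertices. Suppose a round changes $m$ to $m'$ and $\lambda$ to $\lambda+\Delta$. We claim that
$$m'\le2^{\Delta-j}m. \tag{7}$$
This is clear if $\Delta\ge j$, so let $\Delta<j$.

Let $Y$ attain the minimum defining $\lambda$ after the round. The set $Y\cap X_0$ agrees with the labels known before the round, so $d(Y\cap X_0)\ge\lambda$. If each of $\delta(X_0),\dots,\delta(X_\Delta)$ had a negative outer end, Lemma 6(c) would give $d(Y)\ge\lambda+\Delta+1$, a contradiction. So Lemma 4 applies to some $X_i$ with $i\le\Delta$. By symmetry it also applies to some $X'_{i'}$ with $i'\le\Delta$. All vertices that remain unknown therefore lie in $U_\Delta$.

No vertex of $U_\Delta$ was known before the round, because $X_\Delta$ avoids the old $L^+$ and $X'_\Delta$ avoids the old $L^-$. Also $d(U_\Delta)\le2^{\Delta+1}\lambda$. Lemma 5 gives $|U_\Delta|\le3\lambda2^\Delta m$. Since $U_\Delta$ was $(3\lambda2^j)$-sampled, (7) follows.

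By (7), each round divides $m2^{-\lambda}$ by at least $2^j$. This quantity starts at no more than $n/2$, so after $\lceil N/j\rceil$ rounds it is below $2^{-k}$. Since $\lambda\le k$, we then have $m=0$. □

## 5 Relaxing the Batch Size Assumption

The bound of Theorem 2 is useful only when $p$ exceeds $k$. For smaller batches, we apply Lemma 6 to only $b$ boundary edges at a time. Write $\ell=\log(2+n/k)$.

The next procedure maintains a set $B$ of known positive vertices and a $B$-closed set $X$. An edge of $\delta(X)$ is *open* if its outer end is not in $B$.

**Algorithm Enclose**($b,j$)

1. Set $B=L^+$ and $X=\mathrm{cl}_B(L^-)$.
2. While an open edge exists, perform the following round.
   - Let $A_0$ consist of $b$ open edges, or all of them if there are fewer. Apply Lemma 6 with $X_0=X$, and query the outer ends of $A_0,\dots,A_{j-1}$.
   - *Success.* If, for some $i<j$, all outer ends of $A_i$ are positive, add them to $B$ and set $X=X_i$.
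   - *Failure.* Otherwise, let $Y_0$ be the set of negative vertices in this batch, and set $X=\mathrm{cl}_B(X\cup Y_0)$.
3. Return $X$ and, by Lemma 4, declare all vertices outside $X$ positive.

Both updates keep $X$ disjoint from $B$ and $B$-closed. Each round makes fewer than $b2^j$ queries.

**Lemma 7.** *If $\lambda$ increases by $\Delta$ during a call of Enclose, then the call has at most $\Delta/j$ failures and at most $1+k/b$ successes. The returned set satisfies $d(X)\le2^{j-1}k$.*

*Proof.* The *gain* of a failure is the resulting increase in $d(X)$. It is at least $j$, by Lemma 6(c) applied to the new $X$.

Let $\lambda_0$ be the value of $\lambda$ at the start of the call. Stop after any number of rounds, or at the end of the call, and let $Y$ attain the current value of $\lambda$. For the initial $X$ we have $d(Y\cap X)\ge\lambda_0$. When $X$ is replaced by $\widehat X$, inequality (1) gives
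$$d(Y\cap\widehat X)-d(Y\cap X)\ \ge\ d\big((Y\cap\widehat X)\cup X\big)-d(X).$$
The right side is nonnegative because $X$ is $B$-closed. In a failure it is at least the gain, because $(Y\cap\widehat X)\cup X$ contains $X\cup Y_0$ and avoids $B$. For the last $X$, (6) gives $d(Y)\ge d(Y\cap X)$. Hence the gains sum to at most $\Delta$, which bounds the number of failures.

An edge of $\delta(X)$ that is not open stays in $\delta(X)$ and never becomes open. A failure therefore increases the number of open edges by at most its gain. By Lemma 6(b), a success decreases that number by at least $|A_0|$. So the sum of $|A_0|$ over all successes is at most $\lambda_0+\Delta\le k$. A success with $|A_0|<b$ ends the call, so there are at most $1+k/b$ successes.

Finally, by Lemma 6(a,b), a success increases $d(X)$ by at most $(2^{j-1}-1)|A_0|$. At the end, $d(X)\le\lambda_0+\Delta+(2^{j-1}-1)k\le2^{j-1}k$. □

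**Theorem 3.** *Given $k$ and integers $b,j\ge1$, a deterministic algorithm finds the labeling in*
$$k/j+O\big((1+k/b)\,\ell\big)$$
*rounds of at most $b2^j$ queries each. Its running time is polynomial in $n$, $k$ and $j$.*

*Proof.* Put $q=2^{j+2}k$ and work in phases. A phase first $q$-samples the set $U$ of unknown vertices, which takes at most $\lceil4k/b\rceil$ rounds. If $|U|<q$, all labels are now known. Otherwise it calls Enclose to obtain $X$, and calls it again with the signs exchanged to obtain $X'$.

The vertices that remain unknown lie in $X\cap X'$. This set contains no vertex that was known just after the sampling. By Lemmas 5 and 7, it is a union of at most $2^jk+1\le q/2$ intervals, each of length at most $|U|/q$. So a phase at least halves $|U|$, and there are $O(\ell)$ phases.

Sampling and successes take $O(1+k/b)$ rounds per phase. Since $\lambda$ never decreases and never exceeds $k$, there are at most $k/j$ failures in the entire execution. □

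## 6 The Tightness of the Bounds

**Corollary 1.** *Let $n\to\infty$, and let $k\ge3$ and $p$ depend on $n$ so that $n\ge CN^8p$ and $\log p/\log\log n\to\infty$. Then*
$$(1-o(1))\frac{k+\log n}{\log p}-1\ \le\ \rho(n,k,p)\ \le\ (1+o(1))\frac{k+\log n}{\log p}+1 .$$
*The upper bound is achieved deterministically in polynomial time.*

*Proof.* The lower bound is Theorem 1. If $k\le\log^3n$, use Theorem 2 with
$$j=\lfloor\log(p/(5k\log p))\rfloor=(1-o(1))\log p.$$
Otherwise use Theorem 3 with $b=\lceil\log^3n\rceil$ and $j=\lfloor\log(p/b)\rfloor=(1-o(1))\log p$. Its second term is then $O(k/\log^2n)=o(k/\log p)$. □

We can also fix the number of rounds and ask for the batch size.

**Corollary 2.** *For $k\ge3$ and $R\ge1$, let $p_R$ be the least $p\ge1$ with $\rho(n,k,p)\le R$. Then*
$$\frac{\min\{n,\ (2^kn)^{1/(R+1)}\}}{CN^8}\ \le\ p_R\ \le\ \min\big\{n,\ 10k\lceil N/R\rceil\,(2^kn)^{1/R}\big\}.$$

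*Proof.* For the upper bound, query every vertex or use Theorem 2 with $j=\lceil N/R\rceil$. For the lower bound, we may assume $n\ge CN^8p_R$. Theorem 1 then gives
$$Cp_R\log^2(2p_R)\ge(2^kn/N^8)^{1/(R+1)}.$$
Now use $\log(2p_R)\le N$ and $N^{8/(R+1)}\le N^4$. □

In particular, for constant $R$, a cut with only $\lceil R\log n\rceil$ edges can force an $R$-round algorithm to make $n/\mathrm{polylog}\,n$ queries. The sequential algorithm of [1] finds the same cut with $O(\log^2n)$ queries.

Finally, few rounds are compatible with an optimal total number of queries.

**Corollary 3.** *Given $k$, the labeling can be found deterministically with $O(k\log(2+n/k))$ queries in $O(k+\log n)$ rounds. For $3\le k\le n^{1/9}$, every algorithm that always makes $O(k\log n)$ queries needs $\Omega((k+\log n)/\log\log n)$ rounds in the worst case.*

*Proof.* Use Theorem 3 with $j=1$ and $b=\min\{k,\lceil\ell\rceil\}$. It takes $O(k+\ell)$ rounds of at most $2b$ queries, for a total of $O(k\ell)$.

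Conversely, suppose an algorithm makes $O(k\log n)$ queries in $R$ rounds. Splitting its rounds into batches of size at most $p=\lceil\log^2n\rceil$ gives $R+O(k/\log n)$ rounds. Theorem 1 applies for large $n$ and shows that this number is $\Omega(N/\log\log n)$. □

## 7 Conclusion

We determined the number of rounds needed to find an unknown cut, up to a factor $1+o(1)$ and two additional rounds, when $k\ge3$, the batch size exceeds every power of $\log n$, and $n\ge C(k+\log n)^8p$. The $k$ binary searches of [1] can be overlapped so that together they cost as many rounds as one. One bit of sequential work per cut-edge remains, and neither randomization, bounded degree nor balancedness removes it.

When the number of rounds is constant, the difference between the exponents $1/R$ and $1/(R+1)$ in Corollary 2 is significant. The first case is the following.

**Open Problem:** *Let $k=\lceil\gamma\log n\rceil$ for a constant $0<\gamma<2$. What is the least $\beta$ such that two rounds of $n^{\beta+o(1)}$ queries always suffice?*
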